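\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\NPC}{\ensuremath{\mathsf{NP}}-complete\xspace}
\newcommand{\SAT}{\textsc{SAT}\xspace}
\newcommand{\DM}{\textsc{3-Dimensional Matching}\xspace}
\newcommand{\FD}{\textsc{Fair Districting}\xspace}
\newcommand{\FCD}{\textsc{Fair Connected Districting}\xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Simpler Hardness Proof for Fair Districting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \FD problem asks whether voters can be placed in districts, each voter in one that is permitted for her, so that every district has a small plurality margin of victory. Stoica, Chakraborty, Dey, and Gummadi proved that it is \NPC with $3$ alternatives and unrestricted district sizes. We give a simpler proof. It is a direct reduction from \SAT with one district per literal and no other districts, and it rests on the fact that two opposite literals cannot both hold a majority of the voters they share. We also give short proofs of a bounded-degree version due to Boehmer and Koana, and of the theorem of Stoica et al.\ that \FCD is \NPC with $2$ alternatives, $2$ districts, maximum degree $5$, and unrestricted sizes.
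\end{abstract}

\section{Introduction}

A representative with a safe seat has little reason to listen to voters, and a school dominated by one group does little against segregation. With such cases in mind, \citet{SCDG} proposed drawing districts so that the contest in each one is close. People cannot be sent just anywhere, so every voter in their model comes with a list of permitted districts. Their main theorem says that the resulting problem, \FD, is \NPC for plurality voting with three alternatives, even if districts may have any size.

We show that this theorem has a very short explanation. Let each literal of a formula be a district, and let each clause be a voter who must join one of its literals. Give each variable a pool of voters, to be divided between its two literals. We arrange that a district which receives a clause stays competitive only if it also receives more than half of the pool. The literals chosen by the clauses are then consistent.

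\subsection{Contribution}

The hardness results below are known; our contribution is the proofs. All of them concern plurality voting without size constraints.
\begin{itemize}
\item We prove that \FD is \NPC with $3$ alternatives [Theorem~\ref{thm:fd}]. The proof uses a single kind of district, and its only outside ingredient is the \NP-completeness of \SAT.
\item We use the same idea, again with $3$ alternatives, to show that it is \NPC to decide whether every district can have a tie for first place, even if each voter has at most $2$ permitted districts and each district is permitted for at most $5$ voters [Proposition~\ref{prop:deg}].
\item We prove by one reduction from bounded-occurrence \DM that \FCD is \NPC with $2$ alternatives, $2$ districts, and maximum degree $5$ [Theorem~\ref{thm:fcd}].
\end{itemize}

\subsection{Related Work}

Theorems~\ref{thm:fd} and~\ref{thm:fcd} are Theorems 1 and 2 of \citet{SCDG}. Their proof of the first also starts from \SAT. For $n$ variables and $m$ clauses, it builds $3n+m$ districts of three kinds and follows a two-step chain of moves: a variable district sends a voter to a literal district, which can then release other voters to clause districts. We keep three of their ideas: districts for literals, immobile voters who set the scores, and the choice between two possible runners-up. We remove the variable districts, the clause districts, and the chain, leaving $2n$ districts with identical immobile populations.

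The only other proof we know is by \citet[Proposition 22]{BK}, who study the problem as a many-to-one matching problem. They use variable and clause gadgets, and obtain the degree bounds that we recover in Proposition~\ref{prop:deg}. They also give a polynomial time algorithm for two alternatives. Our proof of that proposition uses the standard encoding of hypergraph matching, with a group for each hyperedge; see, for example, \citet{LNNS}. As we recall, Boehmer and Koana use this encoding for their other fairness measure, which compares the most and the least popular alternatives.

For connected districts, \citet{SCDG} pass through a connected partition problem and adapt its hardness proof \citep{HPW} to bounded degree. \citet[Proposition 1]{BKN} need no restrictions on mobility, but their reduction is a Turing reduction and does not bound the degree. Our construction follows the pattern of \citet{DF} and \citet{Bhore}, who add vertices to the incidence graph of a set system in order to control counts in connected subgraphs.

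\section{Preliminaries}

\subsection{Voting Setting}

We write $[r]=\{1,\dots,r\}$. Every voter ranks a set of alternatives and \emph{votes for} the one she ranks first. The \emph{score} of an alternative in a district is the number of votes it gets there, and the plurality winners are the alternatives of highest score. Only first choices matter, so the rest of each ranking in our constructions is arbitrary.

\subsection{Margin of Victory}

The \emph{lead} in a district is the highest score minus the second highest; it is $0$ if first place is tied. The \emph{margin of victory} is the least number of votes one must alter to change the set of winners, and is $\infty$ for an empty district. The quickest way to close a lead is to switch votes from the winner to the runner-up, which closes it by $2$ per vote. Hence, for an integer $t\ge1$, a nonempty district has margin at most $t$ exactly when its lead is at most $2t$.

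\subsection{Problem Definition}

\begin{definition}[\FD]
The input consists of alternatives, voters with their rankings, districts, an initial partition of the voters among the districts, a nonempty set $\pi(v)$ of permitted districts for each voter $v$, size bounds $s_{min}$ and $s_{max}$, and a target $t$. The question is whether every voter $v$ can be placed in a district of $\pi(v)$ so that each district has between $s_{min}$ and $s_{max}$ voters and margin of victory at most $t$.
\end{definition}

In \FCD, the voters are also the vertices of a given graph, and every district must induce a connected subgraph, both initially and in the solution. Both problems are in \NP, since a placement can be checked in polynomial time.

We always take $s_{min}=0$ and $s_{max}=\infty$. A voter is \emph{fixed} in a district if it is her only permitted district. Every district we construct has fixed voters, so none can become empty. The initial partition does not affect the answer, and unless stated otherwise each voter starts in an arbitrary permitted district.

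\section{Results: Intractability}

We begin with the main theorem. Recall that \SAT, the problem of deciding whether a formula in conjunctive normal form is satisfiable, is \NPC \citep{Cook,Karp}.

\begin{theorem}\label{thm:fd}
With $3$ alternatives, unrestricted district sizes, and $t=1$, \FD is \NPC.
\end{theorem}

\begin{proof}
Take a \SAT formula with $m\ge1$ clauses, none of them empty. We build the following instance in polynomial time. The alternatives are $a,b,c$, and we list scores in this order.
\begin{itemize}
\item Each variable $x$ has two districts, one for the literal $x$ and one for $\bar x$. Each district has $m+2$ fixed voters for $a$ and $m$ fixed voters for $c$.
\item Each variable has $2m$ voters for $b$, who are permitted in either of its two districts.
\item Each clause is one voter for $a$, who is permitted in the districts of its literals.
\end{itemize}
Since $t=1$, a solution is a permitted placement in which every lead is at most $2$.

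Suppose first that the formula has a satisfying assignment. Send each clause to one of its true literals. For each variable, let $j\le m$ be the number of clauses sent to its true literal. Send $m+j$ of its voters for $b$ to the true literal and the other $m-j$ to the false one. The two districts have scores
\[
(m+j+2,\; m+j,\; m)\qquad\text{and}\qquad(m+2,\; m-j,\; m),
\]
so both have lead $2$.

Conversely, take a solution. In a district that contains a clause, $a$ has at least $m+3$ votes and $c$ has $m$, so $b$ must have at least $m+1$. Opposite literals share only $2m$ voters for $b$, so they cannot both contain a clause. We can therefore set to true every literal whose district contains a clause, and this satisfies the formula.
\end{proof}

Replacing the $m+2$ fixed voters for $a$ by $m+d$ gives the same proof for any fixed integer bound $d\ge0$ on the lead. So the theorem holds for every fixed target $t\ge1$. It also holds if the margin is defined to be the lead itself, as in \citet{BK}.

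For the two bounded-degree results, we start from another classical problem.

\begin{definition}[\DM]
The input consists of disjoint sets $X,Y,Z$ of size $q\ge1$ and triples $S_1,\dots,S_r$, each having one element from each set. The question is whether there is a \emph{perfect matching}, that is, a family of $q$ pairwise disjoint triples.
\end{definition}

This problem is \NPC even when no element lies in more than three triples \citep[problem SP1]{GJ}. We use only such instances. We may assume that every element of $U=X\cup Y\cup Z$ lies in some triple, since otherwise the answer is no.

\begin{proposition}\label{prop:deg}
With $3$ alternatives and unrestricted district sizes, it is \NPC to decide whether some permitted placement has lead $0$ in every district. This holds even if each voter has at most $2$ permitted districts and each district is permitted for at most $5$ voters.
\end{proposition}

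\begin{proof}
Membership in \NP is clear. Given an instance of \DM, make each triple a district, with one fixed voter for $a$ and one for $c$. Make each element a voter who is permitted in the triples containing it. The elements of $X$ vote for $a$, and those of $Y\cup Z$ vote for $b$.

Given a perfect matching, send each element to the triple that covers it. Every district then has scores $(2,2,1)$ or $(1,0,1)$, and so has lead $0$.

Conversely, suppose that all leads are $0$. A district that receives its element of $X$ has two votes for $a$ and one for $c$. It must have two votes for $b$, so it receives all three of its elements. There are $q$ such districts, and their triples are disjoint because no voter is in two districts.

Each district is permitted for five voters, but an element $u$ may still have three permitted districts. In that case, replace $u$ by three copies with the same vote, one for each triple containing $u$, and add a district $H_u$ with two fixed voters for $c$. Each copy is permitted in its own triple and in $H_u$. The lead in $H_u$ is $0$ if and only if exactly two copies go there. The remaining copy then plays the role of $u$. The answer is thus unchanged, and both bounds hold.
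\end{proof}

We turn to connected districts. Here connectivity forces a cover, and the margin limits its size.

\begin{theorem}\label{thm:fcd}
With $2$ alternatives, $2$ districts, maximum degree $5$, unrestricted district sizes, and $t=1$, \FCD is \NPC.
\end{theorem}

\begin{proof}
Given an instance of \DM, take alternatives $a,b$, districts $H_1,H_2$, and the following voters.
\begin{center}
\begin{tabular}{lccl}
voters & votes for $a$ & votes for $b$ & permitted districts\\ \hline
the elements of $U$ & $3q$ & $0$ & $H_1$\\
$s_1,\dots,s_r$ & $0$ & $r$ & $H_1,H_2$\\
a path $P_1$ & $r$ & $r+2q$ & $H_1$\\
a path $P_2$ & $r+2$ & $q$ & $H_2$
\end{tabular}
\end{center}
The order of the voters along each path is arbitrary. Join $s_j$ to the three elements of $S_j$ and to the $j$-th voter of each path. Then $s_j$ has degree $5$, and all other voters have degree at most $3$. The construction takes polynomial time.

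A permitted placement is determined by the set $J=\{j\in[r]: s_j\text{ is in }H_1\}$. Every $s_j$ is adjacent to both paths, and the neighbors of $u\in U$ are the $s_j$ with $u\in S_j$. Hence $H_2$ is always connected, and $H_1$ is connected exactly when the triples indexed by $J$ cover $U$. In particular, $J=[r]$ is a valid initial partition.

The score of $a$ minus that of $b$ equals $q-|J|$ in $H_1$ and $2+|J|-q$ in $H_2$. A cover has $|J|\ge q$, so it makes both leads at most $2$ exactly when $|J|=q$. The solutions are therefore the covers of $U$ by $q$ triples, which are the perfect matchings.
\end{proof}

\section{Conclusion and Future Directions}

The hardness of \FD comes from one threshold effect. When $a$ is as far ahead of $c$ as the target allows and $c$ can gain no votes, one more vote for $a$ forces $b$ to overtake $c$, which may take many voters. Letting two districts compete for those voters already encodes \SAT. It would be interesting to find equally short arguments when the permitted districts come from geography, for instance when each voter may join only the few districts nearest to her.

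\end{document}
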